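\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\EV}{\mathbb E}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\bQ}{\boldsymbol Q}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\uv}{\boldsymbol u}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\zv}{\boldsymbol z}
\newcommand{\gv}{\boldsymbol g}
\newcommand{\paramv}{\boldsymbol\gamma,\boldsymbol\beta}
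\newcommand{\Rov}{\mathcal R}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\wick}[1]{{:}#1{:}}

\title{A Quadratic Query Speedup in the Even-Order Spiked Tensor Model via the Quantum Approximate Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quantum approximate optimization algorithm (QAOA) at polynomial depth in the spiked $q$-tensor model. The signal-to-noise ratio is $\lambda_n=\Theta(n^\alpha)$ with $(q-2)/4<\alpha<(q-2)/2$, strictly between the computational threshold and the power iteration threshold. Let $K=n^{(q-2)/2}/\lambda_n$. For even $q\ge4$, we prove that the standard $n$-qubit QAOA, with bounded angles that do not depend on the instance, attains absolute overlap $1-o(1)$ at depth $K^{1+o(1)}$. The exponent is optimal for bounded angles: every quantum algorithm that accesses the tensor through such cost unitaries needs $\Omega(K)$ of them, even for weak recovery. Every classical algorithm that accesses it through gradients or tensor--vector products needs $\Omega(K^2)$. The QAOA therefore has a quadratic advantage in the number of queries. We claim no advantage in gate count.

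For odd $q$, the same conclusions hold when $\alpha\ge(q-1)/4$, and depth $K^2n^{-(q-3)/4+o(1)}$ suffices in the rest of the range. For angles of unrestricted size we prove a lower bound of $\Omega(K^{2/3})$. The main tool is a filter, built from nested commutators, that lets the QAOA evolve under a low-degree part of its own cost function with only $n^{o(1)}$ overhead.
\end{abstract}

\section{Introduction}

In the spiked tensor model of order $q\ge3$, the data are
\begin{equation}\label{eq:model}
\bY=(\lambda_n/n^{q/2})\,\uv^{\otimes q}+(1/\sqrt n)\,\bW\in\R^{n^q}.
\end{equation}
The signal $\uv$ is uniform on $\{\pm1\}^n$, the noise $\bW$ has independent standard Gaussian entries, and $\lambda_n$ is the signal-to-noise ratio (SNR). An estimator $\hat\uv$ of norm $\sqrt n$ has overlap $\Rov=\langle\hat\uv,\uv\rangle/n$. It achieves \emph{weak recovery} if $\liminf_n\EV[\Rov^2]>0$, and \emph{strong recovery} if $\EV[\Rov^2]\to1$.

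Two scales of SNR govern the known efficient algorithms. Tensor power iteration from a random start needs $\lambda_n\approx n^{(q-2)/2}$ \cite{WZ}. Spectral methods work down to $\lambda_n\approx n^{(q-2)/4}$, whose exponent is conjectured to be the limit of polynomial time \cite{RM,HSSS}.

The QAOA \cite{FGG} alternates evolution under a cost function with evolution under a transverse field. Zhou, Basso and Mei \cite{ZBM} applied it to \eqref{eq:model}, with the log-likelihood
\begin{equation}\label{eq:cost}
C(\zv)=\langle\bY,\zv^{\otimes q}\rangle/n^{(q-2)/2},\qquad \zv\in\{\pm1\}^n,
\end{equation}
as the cost, and compared $p$ QAOA layers with $p$ power iterations. For fixed $p$ they found the same threshold, rigorously at $p=1$ and heuristically for larger $p$. The advantage they observed was at most a constant factor. Their motivating interest was polynomial depth, and they concluded that a strong quantum advantage would require the depth to grow with $n$.

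We show that such an advantage exists when layers are compared with iterations, and for even $q$ we find the exact exponent of the depth needed with bounded angles.

\paragraph{Our contribution.}
Let $\lambda_n=\Theta(n^\alpha)$ with $(q-2)/4<\alpha<(q-2)/2$, and write
\begin{equation}\label{eq:K}
K=n^{(q-2)/2}/\lambda_n
\end{equation}
for the factor by which the SNR falls short of the power iteration threshold. For even $q$, one run of the QAOA of depth $K^{1+o(1)}$ achieves strong recovery. The circuit uses the cost \eqref{eq:cost}, the usual mixer and the usual initial state, with no ancillas, training or post-processing. No quantum algorithm can achieve weak recovery from $o(K)$ cost unitaries with bounded angles. No classical algorithm can do so from $o(K^2)$ gradients, however much computation it performs between queries. Table~\ref{tab} includes the results for odd $q$, which are tight in part of the range.

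\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l||c|c}
 & $q$ even, or $\alpha\ge\frac{q-1}4$ & $q$ odd and $\alpha<\frac{q-1}4$\\ \hline\hline
QAOA layers that suffice & $K^{1+o(1)}$ & $K^2n^{-(q-3)/4+o(1)}$\\
Quantum queries needed, bounded angles & $\Omega(K)$ & $\Omega(K)$\\
QAOA layers needed, unrestricted angles & $\Omega(K^{2/3})$ & $\Omega(K^{2/3})$\\
Classical gradients needed & $\Omega(K^2)$ & $\Omega(K^2)$
\end{tabular}
\caption{Our bounds for $\lambda_n=\Theta(n^\alpha)$, $(q-2)/4<\alpha<(q-2)/2$. QAOA angles do not depend on $\bY$.}
\label{tab}
\end{table}

\section{Background and related work}

\subsection{Spiked tensor model and prior algorithms}

\paragraph{Classical algorithms.}
The model is due to Richard and Montanari \cite{RM}. One route to the computational threshold is to use partial traces of $\bY$ \cite{HSSS}, or to smooth the landscape \cite{ADGM,BCR}. On the hypercube this amounts to keeping the low-degree Walsh components of $C$. Das and Schramm \cite{DS} recover these components from time averages of Glauber dynamics. Our circuit uses the same components, and the idea of using them comes from this literature. What is new is that the QAOA can extract them coherently, at a cost linear in the inverse precision.

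\paragraph{Classical query bounds.}
Simchowitz, El Alaoui and Recht \cite{SER} proved matrix--vector lower bounds for spiked matrices. For $q=3$ and the spherical prior, Khoury \cite{Kho} showed that the optimal number of tensor--vector products is $\Theta(n^2/\lambda_n^4)=\Theta(K^4)$ in our range of SNR. Our classical bound uses the same Gaussian conditioning principle as these works. It holds for every order, but its exponent at $q=3$ is weaker than Khoury's.

\paragraph{Quantum algorithms.}
Hastings \cite{Has20,Has26} and Schmidhuber, O'Donnell, Kothari and Babbush \cite{SOKB} obtain quartic speedups in running time over classical spectral methods. These algorithms read the entries of $\bY$ and are compared with particular classical algorithms. Our results concern a different resource, for which unconditional lower bounds are available.

\subsection{Quantum approximate optimization algorithm}

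Let $X_i,Y_i,Z_i$ be the Pauli operators on qubit $i$. Put $B=\sum_iX_i$ and $\ket s=\ket+^{\otimes n}$, and regard $C$ as a diagonal operator. The QAOA of depth $p$ prepares
\begin{equation}
\ket{\paramv}=e^{-i\beta_pB}e^{-i\gamma_pC}\cdots e^{-i\beta_1B}e^{-i\gamma_1C}\ket s
\end{equation}
and measures it in the computational basis. We write $\Rov_{\rm QAOA}$ for the overlap of the outcome, and $\langle\cdot\rangle_{\paramv}$ for the average over the measurement.

For lower bounds we use a wider model. A \emph{$p$-query quantum algorithm} has $n$ query qubits and a finite-dimensional workspace. It alternates arbitrary $\bY$-independent unitaries with queries $\exp(-iC\otimes\Gamma_j)$, $1\le j\le p$, and then measures to obtain $\hat\uv$. Each $\Gamma_j$ is a $\bY$-independent Hermitian operator on the workspace, so angles can be chosen adaptively or in superposition. The QAOA is the case of scalar $\Gamma_j=\gamma_j$.

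\paragraph{Related analysis of QAOA.}
Query speedups for the standard QAOA are known for unstructured search \cite{JRW}, for symmetric planted costs \cite{MZ}, and for specially constructed oracles, where the separation is exponential \cite{Her}. Here the cost is the likelihood of a standard statistical model, and the classical algorithm receives full gradients. Work on dense disordered costs mostly takes $n\to\infty$ at fixed depth \cite{FGGZ,ZBM,Bou}. This includes a recent preprint showing that the QAOA approaches the Sherrington--Kirkpatrick ground-state energy \cite{OAI}. Our circuits have depth $n^{\Theta(1)}$ and require different estimates.

\section{Main results}

\subsection{Strong recovery by polynomial-depth QAOA}

Define
\begin{equation}\label{eq:pstar}
p_\star=\begin{cases}K,&q\text{ even},\\ \max\{K,\;K^2n^{-(q-3)/4}\},&q\text{ odd}.\end{cases}
\end{equation}

\begin{theorem}[Depth sufficient for strong recovery]\label{thm:upper}
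Fix $q\ge3$ and let $\lambda_n=\Theta(n^\alpha)$ with $(q-2)/4<\alpha<(q-2)/2$. There are depths $p_n\le p_\star n^{o(1)}$ and deterministic angles $(\boldsymbol\gamma_n,\boldsymbol\beta_n)$, with every cost angle in $[-1,1]$, such that the QAOA with cost \eqref{eq:cost} satisfies
\begin{equation}
\lim_{n\to\infty}\EV\big[\langle\Rov_{\rm QAOA}^2\rangle_{\boldsymbol\gamma_n,\boldsymbol\beta_n}\big]=1.
\end{equation}
\end{theorem}

Section~\ref{sec:sketch} explains the construction, and Appendices~\ref{app:est}--\ref{app:upper} give the proof.

\begin{remark}[Unfolding is not needed]
For even $q$, \cite{ZBM} argued heuristically that the exponent $(q-2)/4$ can be approached by running the QAOA on an unfolded matrix, with $n^{q/2}$ qubits. Theorem~\ref{thm:upper} approaches it for every $q$ with $n$ qubits and the original cost. The proof does use the entries of $\bY$ with repeated indices, which are part of \eqref{eq:cost}.
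\end{remark}

\subsection{Depth lower bounds and the depth--SNR trade-off}

Below, $c_q$ denotes a constant that depends only on $q$.

\begin{theorem}[Quantum lower bounds]\label{thm:lower}
Let $q\ge3$ and $\lambda_n>0$, and consider any $p$-query quantum algorithm.
\begin{enumerate}
\item[(a)] With $T=\sum_j\|\Gamma_j\|_{\rm op}$, we have $\EV[\Rov^2]^{1/2}\le n^{-1/2}+c_qT/K$.
\item[(b)] If each $\Gamma_j$ has at most $2^n$ distinct eigenvalues, of any size, then $\EV[\Rov^2]^{1/2}\le n^{-1/2}+c_q\,p^{3/2}/K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) is a standard hybrid argument \cite{BBBV}. Theorem~\ref{thm:upper} shows that the QAOA can saturate it.

\begin{corollary}[Optimal depth]\label{cor}
In the setting of Theorem~\ref{thm:upper}, suppose that $q$ is even or $\alpha\ge(q-1)/4$. Among deterministic schedules with cost angles of size at most $n^{o(1)}$, the depth required by the QAOA is $n^{(q-2)/2-\alpha+o(1)}$, both for weak and for strong recovery.
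\end{corollary}

Indeed, $p_\star=\Theta(K)$ in these cases. For even $q$ and $0<\theta<(q-2)/4$, the corollary says that depth $n^\theta$ has recovery threshold $n^{(q-2)/2-\theta+o(1)}$.

\begin{remark}[Large or trained angles]
By part (b), no deterministic schedule of depth $n^{o(1)}$ improves on the exponent $(q-2)/2$, whatever the size of its angles. Part (a) also covers angles trained by running circuits on the instance, provided the training runs are counted in $T$.
\end{remark}

\paragraph{Comparison with classical algorithms.}
A \emph{rank-one measurement} returns the exact value of $\langle\bY,\vv_1\otimes\cdots\otimes\vv_q\rangle$ for chosen $\vv_1,\dots,\vv_q\in\R^n$. A value of $C$ is one such measurement. A power iteration step, a gradient of $C$ at a point of $\R^n$, and the list of all local fields at a bit string are each determined by $O(n)$ of them.

\begin{proposition}[Classical lower bound]\label{prop:classical}
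Let $q\ge3$ and $\lambda_n>0$. Every randomized adaptive algorithm that accesses $\bY$ through $M$ rank-one measurements satisfies
\begin{equation}
\EV[\Rov^2]\le\frac1n+c_q\Big(\frac{M}{nK^2}\Big)^{1/2}.
\end{equation}
Weak recovery therefore requires $\Omega(K^2)$ gradients or tensor--vector products, or $\Omega(nK^2)$ values of $C$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}[Size of the advantage]
In the setting of Corollary~\ref{cor} the speedup is at least quadratic, up to a factor $n^{o(1)}$. For example, at $q=4$ and $\lambda_n=n^{0.6}$, the QAOA uses $n^{0.4+o(1)}$ layers, while a classical algorithm needs $\Omega(n^{0.8})$ gradients. For odd $q\ge5$ and $\alpha<(q-1)/4$, the QAOA still saves a factor $n^{(q-3)/4-o(1)}$. For $q=3$ our depth $K^{2+o(1)}$ is essentially the square root of the classical complexity in \cite{Kho}. That result uses a different prior, so we do not claim a separation at $q=3$.
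\end{remark}

\begin{remark}[Queries and gates]
A direct implementation of one layer takes $\Theta(n^q)$ gates, as many as there are entries of $\bY$. Our results give no running-time advantage over classical algorithms that read the entries.
\end{remark}

\section{Sketch of technical contributions}\label{sec:sketch}

\paragraph{Why the depth is $K$.}
Let $x=n^{-1/2}\sum_iu_iZ_i$. The cost is $x^q/K$ plus a spin glass whose local fields have order one. Let $C_d$ be the part of $C$ of Walsh degree $d$. Its signal still has strength $1/K$, but its noise is smaller by a factor $n^{-(q-d)/4}$. For even $q$, evolving under $C_2$ for a time slightly longer than $K$, and then applying a mixer, amplifies $x$ before the noise matters. After a bounded number of rounds we have $|x|^{q-2}\gg K$, and ordinary layers can finish. The task is to simulate $e^{-itC_2}$ with $t\,n^{o(1)}$ layers. Any polynomial overhead would spoil the exponent.

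\paragraph{The filter.}
Conjugation by a mixer gives a rotated cost $C(\theta)$, whose diagonal part is $\sum_d\cos^d(\theta)\,C_d$. A linear combination of rotations therefore has diagonal part exactly $C_d$. The off-diagonal remainder is much larger than $C_d$. Averaging it away at random would cost about $t^2$ layers and lose the speedup.

Instead we apply a polynomial $P(\ad_C)$ with $P(0)=1$. This multiplies each off-diagonal term by $P(\omega)$, where $\omega$ is an energy difference that is nearly Gaussian. We choose $P$ to have no low-order Hermite coefficients. The remainder then consists of products of many Gaussian couplings, and acting on the relevant states it creates many excitations of the mixer. A fixed combination of mixer rotations removes all such terms exactly. The result is a Lie polynomial of \emph{bounded} degree that agrees with $C_d$, on these states, to any prescribed inverse-polynomial accuracy.

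\paragraph{Controlling the product formula.}
We exponentiate this Lie polynomial with a high-order commutator formula, in the spirit of \cite{CW}, and express its error through nested commutators as in \cite{CSTWZ}. Operator norm bounds are too weak for a dense spin glass. Improvements for random inputs or random Hamiltonians appear in \cite{CB}, but we also need to handle states that depend on the disorder and on a planted signal.

For the noise we use Gaussian integration by parts inside a cluster expansion, a device used for constant-time dynamics in \cite{LTC}. For the signal we track the degree of the state as a polynomial in $\uv$. Noise layers and mixers preserve this degree exactly. On states of degree $R^2$, observables such as $x$ have size about $R$.

\paragraph{The lower bound for large angles.}
We purify $\bW$ and pass to its Fourier variable, as in the recording method \cite{Zha}. A query then shifts this variable, and the signal becomes a phase. We cancel most of the phase by a unitary on the purifying register, an idea familiar from noisy metrology \cite{EMD}. Our correction is a reverse martingale. Its total variance is controlled by the number of possible shifts, whatever their size.

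\section{Discussion}

For even $q$ and SNR exponents strictly between the two classical thresholds, the standard QAOA is optimal up to $n^{o(1)}$ among quantum algorithms that query the likelihood with bounded angles. It uses quadratically fewer queries than any classical first-order method. The result is asymptotic, and the constants in our product formulas are too large for near-term use.

Three questions remain open. For odd $q$ and $\alpha<(q-1)/4$, we do not know whether $p_\star$ is optimal. For unrestricted angles there is a gap between $K^{2/3}$ and $K$. Finally, we neither prove nor rule out recovery by polynomial-depth QAOA below $n^{(q-2)/4}$, a possibility raised in \cite{ZBM}.

\appendix

\section{Operator estimates}\label{app:est}

In Appendices~\ref{app:est}--\ref{app:upper}, the parameters are as in Theorem~\ref{thm:upper} and $n$ is large. In particular, $1\le K\le n^{(q-2)/4}$.

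\subsection{Decomposing the cost}

Write $Z_I=\prod_{i\in I}Z_i$, and define $Y_I$, $u_I$ and $z_I$ in the same way. Put
\[
x=n^{-1/2}\sum_iu_iZ_i,\qquad y=n^{-1/2}\sum_iu_iY_i.
\]
Call $d$ \emph{admissible} if $1\le d\le q$ and $d\equiv q\pmod 2$. For $|I|=d$ admissible, the number $\nu_d$ of tuples with $z_{i_1}\cdots z_{i_q}=z_I$ as functions on the cube is $\Theta(n^{(q-d)/2})$, and $\nu_q=q!$. We discard the constant term of $C$, which only contributes a global phase. Then $C=\sum_dC_d$, summed over admissible $d$, where
\begin{equation}\label{eq:Cd}
C_d=s_dH_d+\frac{f_d(x)}K,\qquad H_d=\sum_{|I|=d}g_IZ_I,\qquad s_d=n^{-(q-d)/4}.
\end{equation}
The $g_I$ are independent centered Gaussians, independent of $\uv$, with variance
\[
\sigma_d^2=\nu_dn^{1-q}/s_d^2=\Theta(n^{1-d}).
\]
The signal term is $f_d=\nu_dn^{-(q-d)/2}e_d$, where $e_d=n^{-d/2}\sum_{|I|=d}u_IZ_I$. The recurrence $xe_d=(d+1)e_{d+1}+\frac{n-d+1}ne_{d-1}$ shows that $f_d$ is a polynomial in $x$ of degree $d$. It has the parity of $d$, bounded coefficients, and a positive leading coefficient of order one. We write $f=\sum_df_d$.

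Let $N=(n-B)/2$. The vectors $\ket T=Z_T\ket s$, $T\subseteq[n]$, form an orthonormal basis, and $N$ has eigenvalue $|T|$ on $\ket T$. For an operator $O$, define its \emph{rotations} and \emph{harmonics} by
\[
O(\theta)=e^{i\theta N}Oe^{-i\theta N}=\sum_{h\in\mathbb Z}e^{ih\theta}O^{[h]}.
\]
Thus $O^{[h]}$ is the part of $O$ that changes $N$ by $h$, and $Z_i(\theta)=Z_i\cos\theta-Y_i\sin\theta$. A polynomial of degree $k$ in the $Y_i$ and $Z_i$ has only harmonics with $|h|\le k$. Since
\[
e^{-i\gamma C(\theta)}=e^{-i\theta B/2}e^{-i\gamma C}e^{i\theta B/2},
\]
any product of $p$ such factors and of mixers, applied to $\ket s$, is a depth-$p$ QAOA state up to a phase.

\subsection{Regular vectors and local operators}

A \emph{vector} is a function $\psi(\uv,\gv)\in\mathbb C^{2^n}$. We write $|\psi|$ for its Euclidean norm and $\|\psi\|=(\EV|\psi|^2)^{1/2}$. Expanding $\psi=\sum_Tu_T\psi_T(\gv)$, let $D$ be the operator that multiplies the term $T$ by $|T|$.

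Every object is a family indexed by $n$, and possibly by sites, sets, angles or times. All bounds are uniform in these further parameters. \emph{Bounded} means $O(1)$ as $n\to\infty$, and \emph{negligible} means of norm $O(n^{-k})$ for every $k$. For numbers, $\mu\prec\mu'$ means $\mu=O(n^\eta\mu')$ for every $\eta>0$.

\begin{definition}
Let $1\le R\le\sqrt n$, and fix $0<\varepsilon<1$.
\begin{enumerate}
\item $\psi$ is \emph{regular} if it is smooth in $\gv$ and there is a constant $a$ such that, for all $k\ge1$, $r\ge0$ and $I_1,\dots,I_r$,
\[
\big(\EV_{\gv}\max_{\uv}|\partial_{g_{I_1}}\cdots\partial_{g_{I_r}}\psi|^k\big)^{1/k}=O_{k,r}(n^a).
\]
\item $\psi$ has \emph{scale $R$} if it is regular and $\Ind(D>R^2n^\eta)\psi$ is negligible for every $\eta>0$.
\item $\psi$ is \emph{$\varepsilon$-dilute} if $\Ind(N>n^{1-\varepsilon+\eta})\psi$ is negligible for every $\eta>0$.
\end{enumerate}
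\end{definition}

Mixers preserve all three properties. The vector $\ket s$ has scale $1$ and is $\varepsilon$-dilute.

A \emph{polynomial operator} is a matrix-valued polynomial in $(\uv,\gv)$ of bounded degree, with coefficients of norm $n^{O(1)}$. Such an operator $O$ preserves regularity, by H\"older's inequality. It also preserves scale $R$. Indeed, it raises $D$ by a bounded amount, so it suffices to see that $O\Ind(D>R^2n^\eta)\psi$ is negligible. On the event $\max_I|g_I|\le n$ the norm of $O$ is $n^{O(1)}$. The complement has negligible probability, and its contribution is negligible by Cauchy--Schwarz.

For a polynomial operator $O$ and $\mu=n^{O(1)}$, we write $O\prec_R\mu$ if
\[
\|O\psi\|\le O(n^\eta\mu)\|\psi\|+\text{negligible}
\]
for every $\eta>0$ and every $\psi$ of scale $R$. These bounds add, and they multiply because polynomial operators preserve scale. They also pass from $O$ to its rotations and harmonics.

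Let $S\subseteq[n]$ have bounded size. A sequence $(I_1,\dots,I_r)$ of sets of admissible sizes is \emph{attached to $S$} if each $I_j$ meets $S\cup I_1\cup\dots\cup I_{j-1}$. An operator is \emph{local at $S$} if it has the form
\[
A=\sum_{r=0}^{r_0}\ \sum_{(I_1,\dots,I_r)\text{ attached to }S}g_{I_1}\cdots g_{I_r}\,O_{I_1,\dots,I_r},
\]
with $r_0$ bounded. Here each $O_{I_1,\dots,I_r}$ has bounded norm, acts on the qubits in $S\cup I_1\cup\dots\cup I_r$, has bounded degree in $\uv$, and does not depend on $\gv$. Operators local at $S$ are closed under bounded linear combinations, products, adjoints and rotations. They are also closed under commutators with $N$, $H_d(\theta)$ and $\sqrt n\,x(\theta)$. Note that $H_d=\sum_i\frac1d\sum_{I\ni i}g_IZ_I$ is a sum over $i$ of operators local at $\{i\}$.

\begin{lemma}[Local operators]\label{lem:local}
If $A$ is local, then $A\prec_R1$. If $A_i$ is local at $\{i\}$ and independent of $\uv$ for each $i$, then $n^{-1/2}\sum_iu_iA_i\prec_RR$. In particular, $x\prec_RR$ and $y\prec_RR$.
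\end{lemma}

\begin{proof}
Let $\psi$ be regular with exponent $a$. For fixed $k$, the operator $(A^\dagger A)^k$ is local. Hence $\EV\langle\psi,(A^\dagger A)^k\psi\rangle$ is a sum over attached sequences of terms $\EV[g_{I_1}\cdots g_{I_r}F]$, where $F=\langle\psi,O_{I_1,\dots,I_r}\psi\rangle$.

Gaussian integration by parts writes each term as a sum over partial matchings of $[r]$. A pair $\{j,l\}$ contributes $\sigma_{|I_j|}^2\Ind(I_j=I_l)$. An unmatched $j$ contributes $\sigma_{|I_j|}^2\partial_{g_{I_j}}$, acting on $F$. Every resulting derivative of $F$ has expectation $O_k(n^{2a})$.

Fix the matching and choose $I_1,I_2,\dots$ in order. A set that is second in its pair is determined. Any other set must meet a bounded set, so it has $O(n^{d-1})$ choices of size $d$, and it carries a weight $\sigma_d^2=O(n^{1-d})$. Therefore
\[
\EV\langle\psi,(A^\dagger A)^k\psi\rangle=O_k(n^{2a}).
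\]
Put $\bar A=A\,\Ind(A^\dagger A\le n^{2\eta})$. Then $\|\bar A\|_{\rm op}\le n^\eta$, and $\|(A-\bar A)\psi\|^2=O_k(n^{2a-2\eta(k-1)})$ for every $k$. This proves the first claim.

For the second claim, replace each $A_i$ by $\bar A_i$, which is still independent of $\uv$. Then replace $\psi$ by $\phi=\Ind(D\le\ell)\psi$ with $\ell=R^2n^\eta$. Both errors are negligible. The coefficient of $u_T$ in $\sum_iu_i\bar A_i\phi$ is
\[
\sum_{i\in T}\bar A_i\phi_{T\setminus\{i\}}+\sum_{i\notin T}\bar A_i\phi_{T\cup\{i\}}.
\]
The first sum has at most $\ell+1$ nonzero terms, and each coefficient of $\phi$ occurs in it for at most $n$ sets $T$. In the second sum the roles of these two bounds are exchanged. Cauchy--Schwarz gives
\begin{equation}\label{eq:ladder}
\Big\|n^{-1/2}\sum_iu_i\bar A_i\phi\Big\|\le2\sqrt{\ell+1}\;\sup_{i,\gv}\|\bar A_i\|_{\rm op}\;\|\phi\|,
\end{equation}
which finishes the proof.
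\end{proof}

The operator $x$ changes each of $D$ and $N$ by $\pm1$. Inequality \eqref{eq:ladder}, and the same computation in the basis $\ket T$, give
\begin{equation}\label{eq:xbound}
\|x\phi\|\le2\sqrt{\ell+1}\,\|\phi\|\quad\text{if $\phi$ is supported on $D\le\ell$, or on $N\le\ell$.}
\end{equation}

\subsection{How scale and diluteness evolve}

\begin{lemma}[Functions of $x$]\label{lem:mult}
Let $\psi$ have scale $R$ and bounded norm, and let $R\le R'\le\sqrt n$. Let $F:\R\to\mathbb C$ be smooth, with
\[
|F^{(k)}(w)|=O_k\big(R'^k(1+|w|/R)^{qk}\big)\quad\text{for all }k\ge0.
\]
Then $F(x)\psi$ has scale $R'$. If $\psi$ is $\varepsilon$-dilute and $R'^2\le n^{1-\varepsilon}$, then $F(x)\psi$ is $\varepsilon$-dilute.
\end{lemma}

\begin{proof}
The operator $F(x)$ is bounded and independent of $\gv$, so it preserves regularity. Fix $\eta>0$. Since $x^k\prec_RR^k$ for every $k$, the vector $\Ind(|x|>Rn^\eta)\psi$ is negligible. We may therefore multiply $F$ by a smooth cutoff at $|w|\asymp Rn^\eta$. The $k$th derivative of the new function is $O_k((R'n^{q\eta})^k)$. Repeated integration by parts in its Fourier transform shows that, up to negligible operator norm,
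\[
F(x)=\int_{|\omega|\le\Omega}\hat F(\omega)e^{i\omega x}\,d\omega,\qquad\Omega=R'n^{(q+1)\eta},\qquad\int|\hat F|=n^{O(1)}.
\]
Let $\phi$ be supported on $D\le\ell$, and let $|\omega|\le\Omega$. By \eqref{eq:xbound}, the $k$th Taylor term of $e^{i\omega x}\phi$ has norm at most $(2\Omega\sqrt{\ell+k})^k\|\phi\|/k!$. This is at most $2^{-k}\|\phi\|$ once $k\ge\ell+256\Omega^2$. Since $\Omega\ge n^\eta$, the vector $e^{i\omega x}\phi$ is supported on $D\le2\ell+256\Omega^2$ up to a negligible error. Take $\phi=\Ind(D\le\ell)\psi$ with $\ell=R^2n^\eta$. As $\eta$ is arbitrary, the first claim follows. The second follows in the same way, with $N$ in place of $D$ and $\ell=n^{1-\varepsilon+\eta}$.
\end{proof}

An \emph{$\varepsilon$-step of degree $d$} is a unitary
\begin{equation}\label{eq:step}
V=\exp\big(-iH'-i\tau\varphi(x)\big),\qquad H'=\sum_et_eH_e,\quad t_e=O(n^{-\varepsilon}).
\end{equation}
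Here $\tau$ and the $t_e$ are deterministic reals, and $\varphi$ is a real polynomial of degree $d\in[1,q]$ with bounded coefficients. For example, $e^{-itC_d}$ is an $\varepsilon$-step if $ts_d=O(n^{-\varepsilon})$, and $e^{-itC}$ is one if $t=O(n^{-\varepsilon})$. In both cases $\tau=t/K$.

\begin{lemma}[Steps]\label{lem:step}
Let $\psi$ have scale $R$ and bounded norm. Let $V$ be an $\varepsilon$-step of degree $d$ with $\tau R^{d-1}=O(R')$, where $R\le R'\le\sqrt n$. Then $V\psi$ has scale $R'$. If $\psi$ is $\varepsilon$-dilute and $R'^2\le n^{1-\varepsilon}$, then $V\psi$ is $\varepsilon$-dilute.
\end{lemma}

\begin{proof}
The two terms in \eqref{eq:step} commute, and Lemma~\ref{lem:mult} applies to $e^{-i\tau\varphi}$. It remains to treat $\psi_t=e^{-itH'}\psi$ for $0\le t\le1$. This unitary is independent of $\uv$ and has bounded derivatives in $\gv$, so $\psi_t$ has scale $R$.

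For diluteness, we use
\[
\|N^k\psi_t\|\le\|N^k\psi\|+\int_0^t\|[N^k,H']\psi_{t'}\|\,dt',\qquad[N^k,H']=\sum_{j=1}^k\binom kj\ad_N^j(H')\,N^{k-j}.
\]
Diluteness of $\psi$ gives $\|N^k\psi\|\prec n^{(1-\varepsilon)k}$, and Lemma~\ref{lem:local} gives $\ad_N^j(H')\prec_Rn^{1-\varepsilon}$. By induction on $k$, we get $\|N^k\psi_t\|\prec n^{(1-\varepsilon)k}$ for every $k$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Nested commutators}

Define $\kappa=\kappa(R)=1+R^{q-2}/K$.

\begin{lemma}[Nested commutators]\label{lem:nested}
For every fixed $r\ge1$,
\[
[C(\theta_r),[\cdots[C(\theta_2),C(\theta_1)]\cdots]]\prec_Rn\kappa^r.
\]
\end{lemma}

\begin{proof}
Consider two kinds of operators,
\[
\frac1n\sum_iA_i\qquad\text{and}\qquad\frac1{R\sqrt n}\sum_iu_iA_i,
\]
where $A_i$ is local at $\{i\}$ and, in the second kind, independent of $\uv$. Let $\mathfrak A$ consist of the linear combinations, with boundedly many terms and bounded coefficients, of products of boundedly many such operators. By Lemma~\ref{lem:local}, every element of $\mathfrak A$ is $\prec_R1$.

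A commutator with $H_d(\theta)$ preserves each kind, so it preserves $\mathfrak A$ by the Leibniz rule. A commutator with $x(\theta)$ sends the first kind to $n^{-1/2}$ times the first kind. It sends the second kind to $R^{-1}$ times the first kind. Since $R\le\sqrt n$, we obtain $[x(\theta),\mathfrak A]\subseteq R^{-1}\mathfrak A$.

We also have $x(\theta)\in R\,\mathfrak A$. Hence $[x(\theta)^e,\mathfrak A]\subseteq R^{e-2}\mathfrak A$, and so $[C(\theta),\mathfrak A]\subseteq\kappa\,\mathfrak A$. Finally, $C(\theta)\in n\kappa\,\mathfrak A$ because $R^q/K\le n\kappa$.
\end{proof}

\section{Simulating a low-degree part of the cost}\label{app:sim}

Fix $0<\varepsilon<1$ and an admissible $d<q$. In this appendix we assume
\begin{equation}\label{eq:range}
R\le n^{1/3},\qquad\kappa=\kappa(R)\le n^{1/24}.
\end{equation}
Call a unit vector \emph{good} if it has scale $R$, is $\varepsilon$-dilute, and does not depend on the top-degree couplings $(g_I)_{|I|=q}$.

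\begin{proposition}[Simulation]\label{prop:sim}
There is an integer $m=m(q,\varepsilon)$ such that the following holds for every fixed $\delta\in(0,1)$. Let $0<t\le n^q$, and suppose that $e^{-it'C_d}\psi$ is good, uniformly in $0\le t'\le t$. Then there is a product $U$ of $O((1+t)(\kappa n^\delta)^m)$ factors $e^{-i\gamma C(\theta)}$, with deterministic angles and $\gamma=O(n^{-\delta})$, such that
\[
\|U\psi-e^{-itC_d}\psi\|=O(1/n).
\]
\end{proposition}

It is important that $m$ does not depend on $\delta$. The proof uses two lemmas.

\begin{lemma}[Filter]\label{lem:filter}
There are $m=m(q,\varepsilon)$ and a Hermitian operator $L$ with the following properties. The operator $-iL$ is a real Lie polynomial of degree at most $m$, with bounded deterministic coefficients, in boundedly many operators $-iC(\theta)$. Every good $\psi$ satisfies $\|(L-C_d)\psi\|=O(n^{-q-1})$.
\end{lemma}

\begin{lemma}[Product formula]\label{lem:product}
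Let $\mathcal L$ be a real Lie polynomial of degree at most $m$, with bounded coefficients, in boundedly many symbols $A_1,A_2,\dots$. For every fixed $J\ge m$ there is a product
\[
U(\gamma)=\prod_j\exp(c_j\gamma^{k_j}A_{a_j})
\]
of bounded length, with bounded real $c_j$ and integers $1\le k_j\le J$, such that $U(\gamma)=\exp(\gamma^m\mathcal L)+O(\gamma^{J+1})$ as a formal power series.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:sim}}

Apply Lemma~\ref{lem:product} to $\mathcal L=-iL$, with each $A_a$ of the form $-iC(\theta)$. The integer $J$ is chosen at the end. Let $U_j$ be the product of the factors to the left of the $j$th one. Then
\[
\mathcal G(\gamma):=U'(\gamma)U(\gamma)^{-1}=\sum_jc_jk_j\gamma^{k_j-1}\,U_jA_{a_j}U_j^{-1}.
\]
For each fixed $n$ and each instance, $\mathcal G(\gamma)=-im\gamma^{m-1}L+O(\gamma^J)$ as $\gamma\to0$. We now make the remainder uniform in $n$.

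Each term of $\mathcal G$ is a bounded multiple of $\gamma^rVEV^{-1}$. Here $E$ is a nested commutator with at most $r+1$ entries, and $V$ is a product of factors of $U(\gamma)$. Whenever $r<J$ and this product is nonempty, expand its innermost conjugation by
\[
e^{bA}Ee^{-bA}=\sum_{l<J}\frac{b^l}{l!}\ad_A^lE+b^J\int_0^1\frac{(1-w)^{J-1}}{(J-1)!}\,e^{wbA}(\ad_A^JE)e^{-wbA}\,dw.
\]
Every new entry comes with at least one power of $\gamma$. So the terms keep the same form, except that an integral remainder, which has $r\ge J$, also contains a partial factor $e^{wbA}$. The procedure stops after boundedly many expansions. At that point the terms with $r<J$ have no conjugation left. By uniqueness of Taylor coefficients, they sum to $-im\gamma^{m-1}L$.

Let $\phi$ be good and let $0\le\gamma\le n^{-\delta}/\kappa$. Every factor has an angle $O(\gamma)$, and $\gamma R^{q-1}/K\le R$. By Lemma~\ref{lem:step}, the vector $V^{-1}U(\gamma)\phi$ has scale $R$. Lemma~\ref{lem:nested} then bounds each term with $r\ge J$:
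\[
\|\gamma^rVEV^{-1}U(\gamma)\phi\|\prec(n^{-\delta}/\kappa)^r\,n\kappa^{r+1}\le\kappa\,n^{1-\delta J}.
\]
The derivative of $e^{i\gamma^mL}U(\gamma)\phi$ is $e^{i\gamma^mL}(\mathcal G+im\gamma^{m-1}L)U(\gamma)\phi$. Integrating it gives
\begin{equation}\label{eq:block}
\|(U(\gamma)-e^{-i\gamma^mL})\phi\|=O(n^{2-\delta J}).
\end{equation}

Put $M=\lceil t(\kappa n^\delta)^m\rceil$, $\gamma=(t/M)^{1/m}$ and $\phi_j=e^{-ij\gamma^mC_d}\psi$. For $0\le j<M$, Duhamel's formula and Lemma~\ref{lem:filter} give
\[
\|(e^{-i\gamma^mL}-e^{-i\gamma^mC_d})\phi_j\|\le\int_0^{\gamma^m}\|(L-C_d)e^{-it'C_d}\phi_j\|\,dt'=O(\gamma^mn^{-q-1}).
\]
Combine this with \eqref{eq:block} and telescope along the vectors $\phi_j$:
\[
\|U(\gamma)^M\psi-e^{-itC_d}\psi\|=O(Mn^{2-\delta J}+tn^{-q-1}).
\]
Since $M=n^{O(1)}$, a large constant $J$ makes this $O(1/n)$. The product $U=U(\gamma)^M$ has $O(M)$ factors.\qed

\subsection{Proof of Lemma~\ref{lem:filter}}

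\paragraph{The diagonal part.}
Choose $\theta_1,\dots,\theta_q$ with distinct nonzero cosines. By the Vandermonde determinant, there are real weights with $\sum_aw_a\cos^e\theta_a=\Ind(e=d)$ for $1\le e\le q$. Expanding each $Z_i(\theta_a)$ gives
\begin{equation}\label{eq:offdiag}
\sum_aw_aC(\theta_a)=C_d+\sum_{1\le|S|\le q}Y_Sc_S,
\end{equation}
where $c_S$ is a polynomial of degree at most $q-|S|$ in the $Z_i$. Every Walsh coefficient of $C$ is $\prec_R1$, so $c_S\prec_Rn^q$.

Let $\zv^S$ be $\zv$ with the bits in $S$ flipped, and let $\omega_S(\zv)=C(\zv^S)-C(\zv)$. For every polynomial $P$,
\begin{equation}\label{eq:Pad}
P(\ad_C)(Y_Sc_S)=Y_Sc_SP(\omega_S),\qquad P(\ad_C)C_d=P(0)C_d.
\end{equation}
Write $\omega_S=\zeta_S+\rho_S$, where
\[
\zeta_S=-2\sum_{I\in\mathcal I_S}g_IZ_I,\qquad\mathcal I_S=\{I:|I|=q,\ |I\cap S|\text{ odd}\}.
\]
The operator $\zeta_S$ is local at $S$. Each of its diagonal entries is a centered Gaussian with variance $v_{|S|}=4\sigma_q^2|\mathcal I_S|$, which tends to $4q|S|$. The remainder $\rho_S$ comes from the lower-degree noise, for which $s_e\le n^{-1/2}$, and from the signal. Flipping $S$ changes $x$ by $O(n^{-1/2})$. Hence, by \eqref{eq:range},
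\begin{equation}\label{eq:rho}
\rho_S\prec_Rn^{-1/2}+\frac{R^{q-1}}{K\sqrt n}\le\frac{\kappa R}{\sqrt n}\le n^{-1/8}.
\end{equation}

\paragraph{The polynomial.}
Let $m_0=m_0(q,\varepsilon)$ be a large integer, fixed below, and let $G\sim\mathcal N(0,1)$. We claim that there is an even real polynomial $P$, with bounded coefficients and degree less than some $m=m(q,m_0)$, such that
\begin{equation}\label{eq:P}
P(0)=1,\qquad\EV P^{(l)}(\sqrt{v_j}\,G)=0\quad(0\le l<m_0,\ 1\le j\le q).
\end{equation}
First replace each $v_j$ by its limit $4qj$. Applied term by term to the power series of $w\mapsto e^{tw}$, the linear functionals in \eqref{eq:P} give $1$ and $t^le^{2qjt^2}$. These functions of $t$ are linearly independent. So the functionals are independent on the polynomials of degree less than $m$, for some $m$. By continuity, the system with the true $v_j$ has a bounded solution for large $n$. Its even part is also a solution, which proves the claim.

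Define
\[
L=\sum_{|h|\le q}\Big(P(\ad_C)\sum_aw_aC(\theta_a)\Big)^{[h]}.
\]
The operator in parentheses has only harmonics with $|h|\le qm$. By discrete Fourier inversion, $L$ is a real linear combination of its rotations by the multiples of $2\pi/(2qm+1)$. Since $P$ is even and $\ad_C^2=-\ad_{-iC}^2$, the operator $-iL$ is a Lie polynomial of the required form.

\paragraph{Wick powers create excitations.}
Fix $S$, and abbreviate $\zeta=\zeta_S$, $\rho=\rho_S$ and $v=v_{|S|}$. Let $\wick{\zeta^k}=v^{k/2}\mathrm{He}_k(\zeta/\sqrt v)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. This is a local operator. We claim that, for good $\psi$ and fixed $k$,
\begin{equation}\label{eq:wick}
\|(\wick{\zeta^k})^{[h]}\psi\|\prec n^{-\varepsilon k/(4q+4)}\qquad\text{whenever }h\le k/2.
\end{equation}
Multilinearity of Wick products gives
\[
\wick{\zeta^k}=(-2)^k\sum_{I_1,\dots,I_k\in\mathcal I_S}\wick{g_{I_1}\cdots g_{I_k}}\;Z_{I_1}\cdots Z_{I_k}.
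\]
The vector $\psi$ does not depend on these couplings, and $Z_I\ket T=\ket{T\triangle I}$. The isometry of the $k$th Gaussian chaos therefore gives
\[
\|(\wick{\zeta^k})^{[h]}\psi\|^2=k!\,v^k\sum_T\EV|\langle T|\psi\rangle|^2\cdot\Pr\big[\,|T\triangle I_1\triangle\cdots\triangle I_k|-|T|=h\,\big],
\]
where $I_1,\dots,I_k$ are independent and uniform in $\mathcal I_S$. By diluteness, we may restrict to $|T|\le n^{1-\varepsilon+\eta}$.

Apply the sets $I_j$ one at a time. Call $I_j$ \emph{fresh} if $|I_j\cap S|=1$ and $I_j\setminus S$ misses the current set. A fresh set increases the size by at least $q-2\ge1$, and any other set decreases it by at most $q$. A total change of at most $k/2$ thus needs at least $k/(2q+2)$ sets that are not fresh. Given the past, each set fails to be fresh with probability $O(n^{-\varepsilon+\eta})$. A union bound proves \eqref{eq:wick}.

\paragraph{The error.}
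Taylor expansion in $\rho$, followed by Hermite expansion in $\zeta$, gives the finite sum
\[
P(\zeta+\rho)=\sum_{j,k\ge0}\frac{\EV P^{(j+k)}(\sqrt v\,G)}{j!\,k!}\,\rho^j\,\wick{\zeta^k}.
\]
By \eqref{eq:P}, only terms with $j+k\ge m_0$ occur. By \eqref{eq:offdiag} and \eqref{eq:Pad}, the vector $(L-C_d)\psi$ is a sum of $O(n^q)$ bounded multiples of
\begin{equation}\label{eq:term}
(Y_Sc_S\rho^j)^{[h']}\,(\wick{\zeta^k})^{[h]}\psi,\qquad j+k\ge m_0,\quad|h+h'|\le q.
\end{equation}
The first factor vanishes unless $|h'|\le q(j+1)$, so we may assume $h\le q(j+2)$. By \eqref{eq:rho}, this factor is $\prec_Rn^{q-j/8}$. There are two cases.
\begin{itemize}
\item If $k\ge2q(j+2)$, then $h\le k/2$ and $k\ge m_0/2$. By \eqref{eq:wick}, the norm of \eqref{eq:term} is $\prec n^{q-\varepsilon m_0/(8q+8)}$.
\item Otherwise $j>(m_0-4q)/(2q+1)$. Since $\wick{\zeta^k}\prec_R1$, the norm is $\prec n^{q-(m_0-4q)/(16q+8)}$.
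\end{itemize}
For $m_0$ large in terms of $q$ and $\varepsilon$, both bounds are $O(n^{-2q-1})$. Summing the terms proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:product}}

We use the standard method of correcting one order at a time; see \cite{CW} for efficient constructions. Suppose we have a product with
\[
\log U(\gamma)=\gamma^m\mathcal L+\gamma^rE+O(\gamma^{r+1}),\qquad m\le r\le J.
\]
The empty product has this form with $r=m$ and $E=-\mathcal L$. Each symbol in $U(\gamma)$ carries at least one power of $\gamma$. By the Baker--Campbell--Hausdorff formula, $E$ is therefore a real Lie polynomial of degree at most $r$, with bounded coefficients.

Write $E$ as a sum of terms $c\,[A_{a_1},[\cdots,A_{a_l}]]$ with $l\le r$. The iterated group commutator of
\[
\exp(-c\gamma^{r-l+1}A_{a_1}),\ \exp(\gamma A_{a_2}),\ \dots,\ \exp(\gamma A_{a_l})
\]
has logarithm $-c\gamma^r[A_{a_1},[\cdots,A_{a_l}]]+O(\gamma^{r+1})$. Multiplying $U$ by these products cancels $\gamma^rE$. Repeat for $r=m,\dots,J$.\qed

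\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first analyze an ideal circuit of bounded length that may use the unitaries $e^{-itC_d}$. We then replace those unitaries using Proposition~\ref{prop:sim}.

\subsection{The effect of one step}

Fix a small $\delta>0$. Write $\phi\approx\phi'$ if $\|\phi-\phi'\|=O(n^{-c})$ for some $c>0$. For a circuit $U$ and a fixed $\chi\in C_c^\infty(\R)$, put
\[
\psi_\chi=U\chi(x)\ket s.
\]
Say that $U$ is \emph{at scale $R$} if every $\psi_\chi$ has scale $R$ and is $\delta$-dilute. Say that it also \emph{carries} the pair of fixed real polynomials $(\xi,\upsilon)$ if, for every $\chi$,
\begin{equation}\label{eq:carry}
(x/R)\psi_\chi\approx\psi_{\xi\chi},\qquad(y/R)\psi_\chi\approx\psi_{\upsilon\chi}.
\end{equation}
Informally, $U$ sends an initial value $x=w$ to the point $R\cdot(\xi(w),\upsilon(w))$ of the $(x,y)$ plane.

By Lemma~\ref{lem:mult}, the empty circuit is at scale $1$. It satisfies the first relation in \eqref{eq:carry} with $\xi(w)=w$. Appending a mixer rotates the pair $(\xi,\upsilon)$, because
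\begin{equation}\label{eq:rot}
e^{i\beta B}xe^{-i\beta B}=x\cos2\beta+y\sin2\beta,\qquad e^{i\beta B}ye^{-i\beta B}=y\cos2\beta-x\sin2\beta.
\end{equation}

\begin{lemma}[One step]\label{lem:one}
Let $U$ be at scale $R$ and satisfy the first relation in \eqref{eq:carry}. Let $V$ be a $\delta$-step of degree $d$ whose polynomial $\varphi$ has leading coefficient $c_\varphi=\Theta(1)$. Suppose that
\begin{equation}\label{eq:tune}
2d\,c_\varphi\,\tau R^{d-1}=bR'
\end{equation}
for a fixed real $b$, and that either $R\ge n^\delta$ or $\varphi'$ is a monomial.
\begin{enumerate}
\item[(a)] If $R'=R\le n^{1/2-\delta}$ and $U$ carries $(\xi,\upsilon)$, then $VU$ carries $(\xi,\upsilon+b\xi^{d-1})$ at scale $R$.
\item[(b)] If $n^\delta R\le R'\le n^{1/2-\delta}$, then $e^{-i\pi B/4}VU$ carries $(b\xi^{d-1},0)$ at scale $R'$.
\item[(c)] If $n^\delta R\le R'=\sqrt n$, then
\[
\|(x/\sqrt n)\,e^{-i\pi B/4}V\psi_\chi\|=\big\|\sin\!\big(b(x/R)^{d-1}\big)\psi_\chi\big\|+o(1).
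\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:step} gives the claims about scale and diluteness. The noise factor $e^{-iH'}$ commutes with $x$. By Lemma~\ref{lem:local} we have $[H',y]\prec_Rn^{-\delta}R$, so Duhamel's formula gives $(y/R)e^{-iH'}\psi_\chi\approx e^{-iH'}(y/R)\psi_\chi$. Thus $e^{-iH'}U$ satisfies the same hypotheses as $U$, and the right side of (c) is unchanged. We may assume that $V=e^{-i\tau\varphi(x)}$.

The operators $B\pm i\sqrt n\,y$ shift $x$ by $\pm2/\sqrt n$. Conjugating them by $V$ gives the exact identity
\[
V^\dagger yV=\frac{e^{i\vartheta_-}-e^{-i\vartheta_+}}{2i}\,\frac B{\sqrt n}+\frac{e^{i\vartheta_-}+e^{-i\vartheta_+}}2\,y,\qquad\vartheta_\pm=\pm\tau\big[\varphi(x\pm2/\sqrt n)-\varphi(x)\big].
\]
Let $\vartheta=b(R'/\sqrt n)(x/R)^{d-1}$. By \eqref{eq:tune} and the assumption on $R$ or $\varphi'$,
\[
\vartheta\prec_RR'/\sqrt n,\qquad\vartheta_\pm-\vartheta\prec_Rn^{-\delta}R'/\sqrt n.
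\]
The operators $B/\sqrt n$ and $y$ have norm at most $\sqrt n$, and $w\mapsto e^{iw}$ is $1$-Lipschitz. Replacing $\vartheta_\pm$ by $\vartheta$ therefore changes $V^\dagger yV\psi_\chi$ by $\prec n^{-\delta}R'$. Replacing $B=n-2N$ by $n$ then changes it by at most $2\|\vartheta N\psi_\chi\|/\sqrt n$, which is $\prec n^{-\delta}R'$ by diluteness. Hence
\begin{equation}\label{eq:sine}
V^\dagger\frac y{R'}V\psi_\chi\approx\Big(\frac{\sqrt n}{R'}\sin\vartheta+(\cos\vartheta)\frac y{R'}\Big)\psi_\chi.
\end{equation}

If $R'\le n^{1/2-\delta}$, then $\vartheta\prec_Rn^{-\delta}$, and we may replace $\sin\vartheta$ by $\vartheta$ and $\cos\vartheta$ by $1$. Since $x/R\prec_R1$, iterating the first relation in \eqref{eq:carry} gives $(x/R)^k\psi_\chi\approx\psi_{\xi^k\chi}$. So the right side of \eqref{eq:sine} is $\approx\psi_{b\xi^{d-1}\chi}+(y/R')\psi_\chi$. As $V$ commutes with $x$, this proves (a).

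If $R'\ge n^\delta R$, then $(x/R')\psi_\chi\approx0$ and $(y/R')\psi_\chi\approx0$. Parts (b) and (c) now follow from \eqref{eq:sine} and from \eqref{eq:rot} with $\beta=\pi/4$.
\end{proof}

\subsection{Removing the Gaussian amplitude}

For even $q$, part (b) amplifies the initial value of $x$, which is asymptotically Gaussian. Part (c) then produces the sine of a power of that value, as in the sine-Gaussian law of \cite{ZBM}. To get strong recovery, we first bring the amplitude close to $\pm1$. The argument is of Anders\'en--Lempert type \cite{AL}.

\begin{lemma}[Shears]\label{lem:shear}
Let $q\ge4$ be even, let $\mathcal W\subset\R\setminus\{0\}$ be compact, and let $\eta'>0$. There is a finite composition of rotations and shears $(\xi,\upsilon)\mapsto(\xi,\upsilon+b\xi^{q-1})$ whose first coordinate at $(w,0)$ is within $\eta'$ of $\sgn(w)$ for all $w\in\mathcal W$.
\end{lemma}

\begin{proof}
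Conjugating shears by rotations gives the Hamiltonian flows of the functions $(\xi\cos\theta+\upsilon\sin\theta)^q$. These functions span the homogeneous polynomials of degree $q$. The Poisson bracket satisfies $\{\xi^k,\xi^{q-1}\upsilon\}=k\xi^{k+q-2}$, so the Lie algebra they generate contains $\xi^{q+j(q-2)}$ for all $j\ge0$. For every polynomial $F$, the vector field
\[
\mathcal V=\xi^{q-1}F(\xi^{q-2})\,\partial_\upsilon
\]
is therefore a Lie polynomial in the generators of the available flows. Let $m'$ be its degree.

Lemma~\ref{lem:product}, with $J=m'$, gives a composition of these flows equal to $\mathrm{id}+\gamma^{m'}\mathcal V+O(\gamma^{m'+1})$, uniformly on compact sets. Take $\gamma=k^{-1/m'}$ and iterate $k$ times. This is Euler's scheme for $\mathcal V$, with an error $O(k^{-1-1/m'})$ per step. As $k\to\infty$, it converges uniformly on compact sets to the time-one map
\[
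(\xi,\upsilon)\mapsto(\xi,\ \upsilon+\xi^{q-1}F(\xi^{q-2})).
\]
By the Weierstrass theorem, we can take $F(v)$ uniformly close to $v^{-(q-1)/(q-2)}$ on $\{w^{q-2}:w\in\mathcal W\}$. Then $w^{q-1}F(w^{q-2})$ is uniformly close to $\sgn(w)$ on $\mathcal W$. Finish with a quarter turn.
\end{proof}

\subsection{The schedule}

Fix $\eta\in(0,1)$ and
\[
0<\varepsilon\le\min\Big\{\frac13,\ \frac14\Big(\alpha-\frac{q-2}4\Big)\Big\},\qquad\text{so that}\quad Kn^{-(q-2)/4}=O(n^{-4\varepsilon}).
\]
Let $m=m(q,\varepsilon)$ be as in Proposition~\ref{prop:sim}, large enough for every admissible $d<q$. Then choose $\delta>0$ so that $1/(2\delta)$ is an integer, $\delta\le1/(25q)$ and $(q+1)m\delta<\varepsilon$. In particular $\delta<\varepsilon$.

All scales below are integer powers of $n^\delta$. Let $R_c$ be the least such power with $R_c^{q-2}\ge Kn^{2\delta}$. Then
\[
n^\delta\le R_c\le n^{1/4+3\delta},\qquad\kappa(R_c)\le2n^{q\delta},
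\]
so $R_c$ satisfies \eqref{eq:range}. The exponents of the scales take only finitely many values. By splitting into subsequences, we may assume that they do not depend on $n$.

To \emph{amplify from $R$ to $R'$ with $C_d$} means to apply $e^{-i\pi B/4}e^{-itC_d}$, where $t=K\tau$ is given by \eqref{eq:tune} with $b=1$. Thus
\[
t=\Theta(KR'/R^{d-1}).
\]
Amplification with $C$ is defined in the same way, with $d=q$.

\paragraph{Stage 1: from scale $1$ to scale $R_c$.}
If $q$ is even, amplify repeatedly with $C_2$, each time by a factor $n^\delta$. The derivative $f_2'$ is a monomial. Each step has $t=\Theta(Kn^\delta)$, so $ts_2=O(n^{-\varepsilon})$. By Lemma~\ref{lem:one}(b), the resulting circuit carries $(w,0)$ at scale $R_c$.

If $q$ is odd, let $R_1$ be the smaller of $R_c$ and the least power of $n^\delta$ that is at least $n^{\varepsilon+\delta}\max\{1,Ks_3\}$. Amplify from $1$ to $R_1$ with $C_1$. The derivative $f_1'$ is constant. Since $p_\star=K\max\{1,Ks_3\}$, this step has $t=O(n^{3\varepsilon}p_\star)$, and
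\[
ts_1=O(n^{3\varepsilon})\max\{Kn^{-(q-1)/4},\ K^2n^{-(q-2)/2}\}=O(n^{-\varepsilon}).
\]
For $q=3$ we have $s_3=1$, and so $R_1=R_c$. If $R_1<R_c$, then $q\ge5$, and we continue by amplifying with $C_3$, each time by a factor $n^\delta$. These steps have $t=\Theta(Kn^\delta/R)$ with $R\ge R_1$. Hence $t=O(K)$ and $ts_3=O(n^{-\varepsilon})$. The resulting circuit carries $(1,0)$ at scale $R_c$.

In both cases, Stage 1 consists of mixers and boundedly many $\varepsilon$-steps $e^{-itC_d}$, with $d<q$ and $t=O(n^{3\varepsilon}p_\star)$.

\paragraph{Stage 2: fixing the amplitude.}
Choose $\chi\in C_c^\infty(\R\setminus\{0\})$ with $0\le\chi\le1$ and $\EV(1-\chi(G))^2\le\eta^2$, where $G\sim\mathcal N(0,1)$. By the central limit theorem,
\begin{equation}\label{eq:clt}
\|(1-\chi(x))\ket s\|\le\eta+o(1).
\end{equation}
For odd $q$ this stage is empty. For even $q$, apply Lemma~\ref{lem:shear} with $\mathcal W$ the support of $\chi$, and with a tolerance $\eta'$ specified below. Realize its rotations by mixers, and its shears by steps $e^{-itC}$ as in Lemma~\ref{lem:one}(a). These steps have $t=O(K/R_c^{q-2})=O(n^{-2\delta})$. In both cases, the circuit now carries a pair $(\xi,\upsilon)$ with $\big||\xi|-1\big|\le\eta'$ on the support of $\chi$.

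\paragraph{Stage 3: from scale $R_c$ to scale $\sqrt n$.}
Amplify repeatedly with $C$, each time by a factor $n^\delta$. In the last step, which goes from $R=n^{1/2-\delta}$ to $\sqrt n$, use $b=\pi/2$ in place of $b=1$. Every step has $t=\Theta(Kn^\delta/R^{q-2})=O(n^{-\delta})$.

Just before the last step, the circuit carries a pair with first entry $\xi_\star=\xi^{(q-1)^j}$ for some $j\le1/(2\delta)$. Choose $\eta'$ so small, in terms of $q$, $\delta$ and $\eta$, that $|\xi_\star^2-1|\le\eta$ on the support of $\chi$. For all real $w$ we have $|\cos(\frac\pi2w^{q-1})|\le c_q|w^2-1|$. At this point of the circuit, therefore,
\[
\big\|\cos\!\big(\tfrac\pi2(x/R)^{q-1}\big)\psi_\chi\big\|\le c_q\|\psi_{(\xi_\star^2-1)\chi}\|+o(1)\le c_q\eta+o(1).
\]
Let $U_{\rm ideal}$ be the whole circuit. The overlap is measured by $x/\sqrt n$, which has operator norm one. We combine the last bound with Lemma~\ref{lem:one}(c), and use \eqref{eq:clt} twice: to bound $\|\psi_\chi\|$ from below and to remove the cutoff. This gives
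\begin{equation}\label{eq:ideal}
\|(x/\sqrt n)\,U_{\rm ideal}\ket s\|\ge1-(c_q+2)\eta-o(1).
\end{equation}

\paragraph{Passing to a QAOA circuit.}
Only Stage 1 uses operations outside the QAOA. Run it on $\ket s$. By Lemma~\ref{lem:step}, the vector at every intermediate time of this stage has scale $R_c$. It is also $\varepsilon$-dilute, because $R_c^2\le n^{2/3}\le n^{1-\varepsilon}$. It does not depend on the top-degree couplings, because only operators $C_d$ with $d<q$ have acted. So these vectors are good.

Apply Proposition~\ref{prop:sim}, with $R=R_c$, to each step of Stage 1. By unitarity, the replacements change the final vector by $O(1/n)$ in total. We obtain a QAOA circuit that satisfies \eqref{eq:ideal} and has deterministic cost angles $O(n^{-\delta})$. Its depth is
\[
O\big(n^{3\varepsilon}p_\star\,n^{(q+1)m\delta}\big)=o(p_\star n^{4\varepsilon}).
\]
Thus, for all small $\varepsilon,\eta>0$ and all $n\ge n_0(\varepsilon,\eta)$, some schedule of depth at most $p_\star n^{4\varepsilon}$ has cost angles in $[-1,1]$ and mean squared overlap at least $1-O(\eta)$. Letting $\varepsilon$ and $\eta$ tend to zero slowly enough proves Theorem~\ref{thm:upper}.\qed

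\section{Proofs of the lower bounds}\label{app:lower}

In this appendix $\lambda_n>0$ is arbitrary and $C$ is exactly as in \eqref{eq:cost}. We write
\[
\sqrt n\,\bY=\bW+\vv,\qquad\vv=\uv^{\otimes q}/(K\sqrt n).
\]
The \emph{null run} of an algorithm is its run with $\vv$ replaced by zero. Its output is independent of $\uv$, so it has $\EV[\Rov^2]=1/n$.

\subsection{Spans of rank-one tensors}

\begin{lemma}\label{lem:span}
Let $\Pi$ be the orthogonal projection onto the span of $M$ fixed rank-one tensors in $(\R^n)^{\otimes q}$. Then $\EV_{\uv}|\Pi\uv^{\otimes q}|^2\le c_qM$.
\end{lemma}

\begin{proof}
The moment--cumulant formula gives
\[
\EV[u_{i_1}\cdots u_{i_{2q}}]=\sum_\pi k_\pi\,\Ind(i\text{ is constant on each block of }\pi).
\]
Here $\pi$ ranges over the partitions of $[2q]$ into blocks of even size, and $k_\pi$ does not depend on $n$.

Fix $\pi$, and let $w$ range over the assignments of indices to the blocks that meet both halves of $[2q]$. The contribution of $\pi$ to $\EV\langle\uv^{\otimes q},\Pi\uv^{\otimes q}\rangle$ is $k_\pi\sum_w\langle\Pi a_w,\Pi a_w'\rangle$. The tensor $a_w$ is the indicator of the index tuples on the first half that are consistent with $\pi$ and $w$, and $a_w'$ is the same for the second half. By Cauchy--Schwarz and symmetry, it suffices to show that $\sum_w|\Pi a_w|^2\le M$.

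Split each block contained in the first half into two equal parts. After reordering the tensor factors,
\[
a_w=\sum_je_j\otimes e_j\otimes e_w,
\]
where $j$ ranges over the assignments of indices to these blocks, and $(e_j)$ and $(e_w)$ are orthonormal families. Delete the first group of factors from each of the $M$ rank-one tensors, and let $\Pi'$ project onto the span of what remains. The range of $\Pi$ lies in the range of $\mathrm{Id}\otimes\Pi'$. Hence
\[
\sum_w|\Pi a_w|^2\le\sum_{w,j}|\Pi'(e_j\otimes e_w)|^2\le\operatorname{tr}\Pi'\le M.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:classical}}

Condition on the internal randomness of the algorithm. Apply Gram--Schmidt to the queried tensors, discarding any that lie in the span of earlier ones. This gives orthonormal tensors $\boldsymbol e_1,\boldsymbol e_2,\dots$, each determined by the earlier answers. Given $\uv$ and those answers, $\langle\sqrt n\,\bY,\boldsymbol e_j\rangle$ has law $\mathcal N(\langle\vv,\boldsymbol e_j\rangle,1)$. In the null run its law is $\mathcal N(0,1)$.

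Let $\mathbb P_0$ and $\mathbb P$ be the joint laws of $\uv$ and the transcript in the null run and the true run. Let $\Pi$ project onto the span of the queries. Under $\mathbb P_0$, this projection is independent of $\uv$. The chain rule and Lemma~\ref{lem:span} give
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)=\tfrac12\EV_0|\Pi\vv|^2\le\frac{c_qM}{2nK^2}.
\]
Since $0\le\Rov^2\le1$, Pinsker's inequality finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $\psi$ and $\psi^0$ be the final states of the true run and the null run, with the same $\bW$. As before, norms include the average over $\uv$ and the noise. The overlap is measured by an operator of norm at most one, so
\[
\EV[\Rov^2]^{1/2}\le n^{-1/2}+\|\psi-\psi^0\|.
\]
Let $\psi_j^0$ be the null state just before query $j$. The two versions of this query differ by the factor $\exp(-ix^q\otimes\Gamma_j/K)$. Telescoping gives
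\[
\|\psi-\psi^0\|\le\frac1K\sum_j\|\Gamma_j\|_{\rm op}\,\|x^q\psi_j^0\|.
\]
The state $\psi_j^0$ is independent of $\uv$, and $\EV_{\uv}(\langle\uv,\zv\rangle/\sqrt n)^{2q}\le(2q-1)!!$ for every bit string $\zv$. Hence $\|x^q\psi_j^0\|^2\le(2q-1)!!$, which proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

\paragraph{Purifying the noise.}
Store $\bW$ in an extra register whose wavefunction is the square root of the Gaussian density. This does not change the joint law of $\uv$ and the output. Let $\bP$ be the Fourier variable of this register. Initially its law is $\mathcal N(0,\mathrm{Id}/4)$.

On the subspace where the query qubits hold $\zv$ and $\Gamma_j=\gamma$, the $j$th query multiplies the state by $e^{-i\langle\bW+\vv,\bS\rangle}$, where
\[
\bS=\gamma\,\zv^{\otimes q}/n^{(q-1)/2}.
\]
With a suitable sign convention, it shifts $\bP$ to $\bP+\bS$ and multiplies by the phase $e^{-i\langle\vv,\bS\rangle}$. For each $j$ there are at most $4^n$ possible shifts.

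\paragraph{A reverse martingale.}
The null state just before query $j$ defines a joint law of $(\bP,\bS)$. The law of $\bP+\bS$ is the law of $\bP$ after that query, and the unitaries between queries do not change it. We can therefore glue these joint laws into a classical Markov chain $\bP_0,\dots,\bP_p$, independent of $\uv$, in which $(\bP_{j-1},\bP_j-\bP_{j-1})$ has the $j$th joint law.

Put $\bQ_j(\bP)=\EV[\bP_0\mid\bP_j=\bP]$, so that $\bQ_0(\bP)=\bP$. By the Markov property,
\[
\bQ_j(\bP_j)=\EV[\bP_0\mid\bP_j,\dots,\bP_p].
\]
This is a reverse martingale, so its increments are orthogonal.

Let $\widetilde\Psi_j$ be the null state after query $j$, multiplied by $e^{-i\langle\vv,\bP-\bQ_j(\bP)\rangle}$. This phase acts only on the extra register. It commutes with the unitaries between queries and does not affect the output. It is trivial for $j=0$.

Apply the next unitary and the true $j$th query to $\widetilde\Psi_{j-1}$. On the component that moves from $\bP$ to $\bP+\bS$, the result differs from $\widetilde\Psi_j$ by a phase of angle $\langle\vv,\bQ_j(\bP+\bS)-\bQ_{j-1}(\bP)\rangle$. Let $\Psi_p$ be the true state after the last query. Telescoping, Cauchy--Schwarz and orthogonality give
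\begin{align}
\|\Psi_p-\widetilde\Psi_p\|&\le\sum_{j=1}^p\big(\EV\langle\vv,\bQ_j(\bP_j)-\bQ_{j-1}(\bP_{j-1})\rangle^2\big)^{1/2}\nonumber\\
&\le\big(p\,\EV\langle\vv,\bP_0-\bQ_p(\bP_p)\rangle^2\big)^{1/2}.\label{eq:mart}
\end{align}

\paragraph{Bounding the variance.}
Let $\bP_0'$ be a conditionally independent copy of $\bP_0$ given $\bP_p$, and put $\Delta=\bP_0-\bP_0'$. The last expectation in \eqref{eq:mart} equals $\frac12\EV\langle\vv,\Delta\rangle^2$.

Both $\bP_p-\bP_0$ and $\bP_p-\bP_0'$ are sums of $p$ shifts. So $\Delta$ lies in a deterministic set $\mathcal D$ of at most $16^{np}$ tensors, each a sum of $2p$ rank-one tensors. Let $\mu(\bP)$ be the maximum of $|\langle\bP,\Delta'\rangle|/|\Delta'|$ over the nonzero $\Delta'\in\mathcal D$. Since $|\Delta|^2=\langle\bP_0-\bP_0',\Delta\rangle$, we have
\[
|\Delta|\le\mu(\bP_0)+\mu(\bP_0').
\]
Each of $\bP_0$ and $\bP_0'$ has law $\mathcal N(0,\mathrm{Id}/4)$, so the Gaussian maximal inequality gives $\EV|\Delta|^2=O(np)$. As $\Delta$ is independent of $\uv$, Lemma~\ref{lem:span} and Cauchy--Schwarz give
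\[
\EV\langle\vv,\Delta\rangle^2\le\frac{2c_q\,p}{nK^2}\,\EV|\Delta|^2=O(p^2/K^2).
\]
By \eqref{eq:mart}, $\|\Psi_p-\widetilde\Psi_p\|=O(p^{3/2}/K)$. The state $\widetilde\Psi_p$ has the output law of the null run, whose mean squared overlap is $1/n$. The triangle inequality, as in part (a), completes the proof.\qed

\end{document}
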